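# On the Size of the Simulated Network in Hyperparameter Estimation: Sharp Bounds for Nonnegative Couplings and Their Collapse under Weak Negative Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters of an inhomogeneous network dynamical system can be estimated by simulating a second network of the same size and matching mean-type observations. We ask how many nodes the simulated network actually needs. We consider analytic node dynamics, arbitrary wiring, a fixed duration and $h$ hyperparameters, and require accuracy $\varepsilon$ at every hyperparameter value. With nonnegative couplings, the worst-case number of nodes is $\varepsilon^{-(h+1)+o(1)}$, and we determine the corresponding exponent for every in-degree. This bound collapses if each node may receive additional weights of either sign with total magnitude $\eta$, for any fixed $\eta>0$. Then $\exp\{O((\log\log\varepsilon^{-1})^2)\}$ nodes always suffice, and polylogarithmically many suffice for bounded in-degree. Consequently, root-$n$ estimation from an $n$-node network can require a simulator with $n^{1-o(1)}$ nodes under the original coupling constraints, but needs only $\exp\{O((\log\log n)^2)\}$ nodes after an arbitrarily small relaxation of them.

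## I. Introduction

Large network dynamical systems, such as epidemics on contact networks and circuits of neurons, are often observed through a few population averages. The node parameters are then modeled as draws from a distribution governed by a low-dimensional hyperparameter. Yu et al. [1] analyzed a natural estimator for this setting, which is a form of the simulated method of moments [2]. One simulates a network with the same number $n$ of nodes, reuses its random inputs for all candidate hyperparameters, and minimizes the distance between simulated and recorded averages. They proved consistency as $n$ grows over a fixed duration, for independent and for weakly dependent nodes.

Here $n$ has two roles. The size of the recorded network determines the noise level. The size of the simulated network determines the cost of each evaluation, and in brain modeling it reaches tens of billions [3]. It is therefore natural to ask how many nodes the simulated network needs. An average over $m$ independently drawn nodes has error of order $m^{-1/2}$, which suggests $m\approx n$. However, the nodes and couplings of a simulator can be chosen.

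Several lines of work address related questions. Mean-field and spectral reductions [4]–[6] exploit structure in the coupling matrix, such as low effective rank. Van Albada et al. [7] found limits on downscaling neuronal networks while preserving correlations. Rauchwerger et al. [8] compress dense feedforward networks of fixed depth by weak regularity. Closest to our work are [9] and [10]. In [9], permutation-symmetric functions are compressed to polylogarithmically many objects by Carathéodory–Tchakaloff moment matching, a tool we also use. In [10], an analytic feedforward network of fixed depth is compressed to polylogarithmic width. The reweighting there may change signs and enlarge row norms by a polylogarithmic factor.

These results do not settle our question. A general network has neither low rank nor permutation symmetry, and a recurrent flow has no fixed depth. Moreover, the framework of [1] requires the total coupling into each node to stay bounded, so the admissible reweighting is part of the problem.

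We show that the answer depends discontinuously on this constraint. With $L=\log(1/\varepsilon)$, the number of nodes needed for accuracy $\varepsilon$ is as follows.

| Couplings of the simulator | Recorded in-degree $D$ fixed | Arbitrary in-degree |
|---|---|---|
| Nonnegative (matching worst-case bounds) | $D^{(1+o(1))L/\log L}$ | $\varepsilon^{-(h+1)+o(1)}$ |
| Nonnegative up to a fixed $\eta>0$ (upper bounds) | $L^{O(1)}$ | $\exp\{O(\log^2L)\}$ |

The first upper bound combines moment matching with Picard iteration. Our main contributions are the matching lower bound and the second row. Subtraction is known to reduce size in arithmetic circuits [11] and in linear realization theory [12]. Here an arbitrarily small amount per node suffices, for every network in the class.

Section II formulates the problem. Section III gives preliminaries, treats nonnegative and weakly negative couplings in turn, and derives the consequences for estimation. Section IV gives examples, and Section V concludes. The Appendix contains classical tools and two regularity proofs.

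## II. Problem Formulation

Let $\mathcal H=[-1,1]^h$ with $h\ge1$, let $T\ge1$ be an integer, and put $\Omega=[0,T]\times\mathcal H$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm.

A *node model* consists of a set $Z$ of types, a vector field $g_z$ and an initial state $s_z^0$ for each type, and an output map $\psi:\mathbb R^d\to\mathbb R^r$. A *network* consists of types $z_1,\dots,z_n$, a coupling matrix $A=(a_{ij})$ and a probability vector $w$. Its dynamics and mean-type observation are

$$
\dot s_i=g_{z_i}\Big(t,s_i,\sum_ja_{ij}\psi(s_j),\mathbf h\Big),\qquad s_i(0)=s^0_{z_i}(\mathbf h),\qquad y(t,\mathbf h)=\sum_iw_i\phi(s_i(t)).
$$

We take $\phi$ to be a subvector of $\psi$. This loses nothing, because $g_z$ may ignore coordinates of its input.

This is the common-base construction of [1], with interactions entering through weighted sums. There $w_i=1/n$, and the type records the node's own equation and the base variables that generate its parameter and initial state from $\mathbf h$.

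**Definition 1.** A network is *$\eta$-admissible* if each row of $A$ is within $\ell^1$-distance $\eta$ of a nonnegative vector with sum at most one. It is *admissible* if this holds with $\eta=0$. Its *in-degree* is the largest number of nonzero entries in a row.

The recorded network is admissible. Any other fixed bound on its row sums can be absorbed into $g_z$.

**Problem 1 (Size of the simulated network).** An *$\varepsilon$-twin* of a network is a network from the same node model whose observation $\hat y$ satisfies $\sup_\Omega|\hat y-y|\le\varepsilon$. How many nodes must an $\varepsilon$-twin have, under given constraints on its couplings?

**Remark 1.** The types and weights of a twin cannot depend on $t$ or $\mathbf h$. Types may be repeated, and readout weights may be zero. Our constructions use only types present in the given network.

## III. Main Results

### A. Preliminary

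**Assumption 1 (Uniform analyticity).** There are a set $S\subset\mathbb R^d$, a closed convex set $U\subset\mathbb R^r$ containing $0$ and $\psi(S)$, and constants $B\ge1\ge\rho>0$ such that, for every type $z$:

1. for every $\mathbf h\in\mathcal H$ and continuous $u:[0,T]\to U$, the solution of $\dot s=g_z(t,s,u(t),\mathbf h)$, $s(0)=s_z^0(\mathbf h)$, exists on $[0,T]$ and stays in $S$;
2. $g_z$, $s_z^0$ and $\psi$ are real at real points, and are holomorphic and bounded by $B$ on the complex $\rho$-neighborhoods of $[0,T]\times S\times U\times\mathcal H$, $\mathcal H$ and $S$, respectively.

No regularity in $z$ is required. Unless stated otherwise, constants $C,c>0$ and terms $o(1)$ as $\varepsilon\to0$ depend only on $B,\rho,T,h,r$.

Let $X$ be the space of continuous maps $\Omega\to\mathbb R^r$ with the Bielecki norm $\|v\|=\sup_\Omega e^{-\kappa t}|v(t,\mathbf h)|$, and let $X_U$ be its $U$-valued elements. A node of type $z$ defines an operator $\Phi_z:X_U\to X_U$, which sends the input $u$ to the *output* $\psi(s)$.

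**Lemma 1 (Node operators).** There are constants $\kappa,\rho_0,C>0$ such that each $\Phi_z$ extends holomorphically to the open $\rho_0$-neighborhood of $X_U$ in the complex-valued version of $X$. On this neighborhood,

$$
\|\Phi_zu\|\le B,\qquad \|\Phi_zu-\Phi_zv\|\le\tfrac14\|u-v\|,\qquad |\Phi_zu-\Phi_zv|(t,\mathbf h)\le C\int_0^t|u-v|(t',\mathbf h)\,dt'.
$$

Give $X^n$ the maximum of the coordinate norms. The outputs $o=(o_i)$ of an admissible network form the fixed point in $X_U^n$ of the contraction

$$
\Psi(v)_i=\Phi_{z_i}\big((Av)_i\big).
$$

If the in-degree is at most $D\ge2$, then $\Psi^R(0)_i$ is the output of the root of an admissible tree with at most $1+D+\dots+D^{R-1}\le D^R$ nodes.

**Lemma 2 (Polynomial approximation).** There is a constant $\eta_0\in(0,1]$ with $3\eta_0B<\rho_0$ such that every $\eta_0$-admissible network, of any size, has a solution on $\Omega$. Its outputs are bounded by $B$. They lie within $Ce^{-cp}$ of the space $V_p\subset X$ of polynomials of degree less than $p$ in each variable.

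Both lemmas are proved in Appendix B.

For the upper bounds, fix $0<\varepsilon\le e^{-3}$ and set $L=\log(1/\varepsilon)$ and $\tau=e^{-\kappa T}\varepsilon/5$. Choose $p\le CL$ so that $B3^{-p}\le\tau$ and all outputs in Lemma 2 are within $\tau$ of $V=V_p$. Put $N=\dim V\le CL^{h+1}$.

**Lemma 3 (Sparsification).**

(a) Suppose $Y_j\in X$ are finitely many signals within $\tau$ of $V$, and $c_j\ge0$ have sum at most one. There are $c_j'\ge0$ with the same sum, supported on at most $N+1$ points of the support of $c$, such that $\|\sum_j(c_j-c_j')Y_j\|\le2\tau$.

(b) An admissible network of in-degree at most $D$ can be replaced by an admissible network of in-degree at most $\min\{D,N+1\}$ with at most $N+1$ nonzero readout weights. The replacement changes $\sum_iw_io_i$ by at most $3\tau$.

*Proof.* For (a), apply Carathéodory's theorem to approximants of the $Y_j$ in $V$. For (b), apply (a) with the signals $o_j$ to $w$ and to every row of $A$. The new outputs satisfy $\|o-o'\|\le\frac14(2\tau+\|o-o'\|)$, so $\|o-o'\|\le\tau$. The new readout contributes a further $2\tau$. ∎

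After this reduction, it suffices to reproduce each of at most $N+1$ outputs to within $2\tau$ in $X$. The disjoint union of the resulting networks is then an $\varepsilon$-twin.

### B. Simulation with Nonnegative Couplings

**Theorem 1 (Upper bound).** Under Assumption 1, every admissible network of in-degree at most $D$, where $2\le D\le\infty$, has an admissible $\varepsilon$-twin with at most

$$
\min\{D,L^{h+1}\}^{(1+o(1))L/\log L}
$$

nodes.

*Proof.* Apply Lemma 3(b). Iterating the integral bound in Lemma 1 gives $\|o-\Psi^R(0)\|\le B(CT)^R/R!$. This is at most $2\tau$ for some $R=(1+o(1))L/\log L$. The required trees have at most $(N+1)\min\{D,N+1\}^R$ nodes in total, and $N\le CL^{h+1}$. ∎

This construction discards all feedback and shares no nodes between branches. Nevertheless, its exponent is optimal.

**Theorem 2 (Matching lower bound).** Fix $T$ and $h$.

(i) For every $2\le D\le\infty$ and all sufficiently small $\varepsilon$, there are a node model and an admissible network, with uniform readout and in-degree at most $D$, such that every $\varepsilon$-twin with nonnegative couplings has at least

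$$
\min\{D,L^{h+1}\}^{(1-o(1))L/\log L}
$$

nodes. The twin's row sums may be arbitrarily large. The node model satisfies Assumption 1 with constants independent of $D$ and $\varepsilon$.

(ii) For fixed finite $D$, the bound $D^{(1-o(1))L/\log L}$ holds with one node model for all $\varepsilon$. In this model, $Z=[0,1]$ and $g_z$ is a polynomial in the state, the input and $z$.

For the proof we use nodes that compare their input with a prescribed target and pass any mismatch downstream. Nonnegative couplings cannot cancel the mismatch.

Let $P$ be a Markov kernel on $Z$ with finitely supported rows. Give each type a polynomial *signature* $\sigma_z:\Omega\to\mathbb R^{d_0}$ satisfying $|\sigma_z|_2\le1/10$ on the complex $2$-neighborhood of $\Omega$. A node has state $(x,\zeta,\theta)\in\mathbb R^{d_0}\times\mathbb R\times\mathbb R^h$, starts from $(\sigma_z(0,\mathbf h),0,\mathbf h)$, and obeys

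$$
\dot x=\partial_t\sigma_z,\qquad \dot\zeta=-\zeta+\tfrac12u^\zeta+\tfrac12\big|u^x-(P\sigma)_z\big|_2^2,\qquad\dot\theta=0.\tag{1}
$$

Its output is $\psi=(x,\zeta,\phi)$, where $\phi=\theta+\zeta\mathbf e_1$ and $\mathbf e_1$ is the first coordinate vector. The symbols $u^x,u^\zeta$ denote the corresponding input components. Assumption 1 holds with $S=\{|x|_2\le1/10\}\times[0,1]\times\mathcal H$, $U=\psi(S)$, $\rho=1$, and $B$ depending only on $d_0$.

In any network of these nodes, $x_i=\sigma_{z_i}$. With $\delta_i=|\sum_ja_{ij}\sigma_{z_j}-(P\sigma)_{z_i}|_2^2$, we have

$$
y=\mathbf h+(w\cdot\zeta)\mathbf e_1,\qquad \zeta(t)=\tfrac12\int_0^te^{-(t-t')}e^{(t-t')A/2}\delta(t')\,dt'.\tag{2}
$$

Put $\mathcal H_0=[-\frac12,\frac12]^h$ and $\Omega_0=[0,T/2]\times\mathcal H_0$.

**Lemma 4 (Propagation of mismatch).** Let $\mathcal F$ be a class of functions $Z\to[0,1]$ with $1\in\mathcal F$ and $P\mathcal F\subset\mathcal F$. Suppose there is $\Gamma\ge1$ with the following property. Whenever $z\in Z$, $\mu$ is a finitely supported nonnegative measure on $Z$, and the average $\bar\delta$ of $|\mu(\sigma)-(P\sigma)_z|_2^2$ over $\Omega_0$ is at most one,

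$$
|\mu(f)-Pf(z)|\le\Gamma\bar\delta^{1/4}\qquad(f\in\mathcal F).\tag{3}
$$

Consider a network with nonnegative couplings and $w\cdot\zeta(T,\mathbf h)\le2\varepsilon$ on $\mathcal H_0$. If $f\in\mathcal F$ vanishes on all types in this network, then for every $R\ge1$,

$$
\inf_zP^Rf(z)\le2R\Gamma\,(2e^T4^RR!\,\varepsilon)^{1/4}.\tag{4}
$$

*Proof.* Let $\bar\delta_i$ be the average of $\delta_i$ over $\Omega_0$. Expand the matrix exponential in (2) at $t=T$. All terms are nonnegative. Keeping the $\ell$th term, restricting to $t'\le T/2$ and averaging over $\mathcal H_0$ gives

$$
w^\top A^\ell\bar\delta\le2e^T4^{\ell+1}\ell!\,\varepsilon.\tag{5}
$$

Obtain $\bar A\le A$ by dividing each row by the larger of one and its sum. Identify a function on $Z$ with the vector of its values at the nodes. For $f'\in\mathcal F$,

$$
|(\bar Af')_i-Pf'(z_i)|\le2\Gamma\bar\delta_i^{1/4}.
$$

When $\bar\delta_i\le1$, this follows from (3) applied to $f'$ and to $1$. Otherwise it holds because both terms lie in $[0,1]$.

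Telescope the sequence $w^\top\bar A^\ell(P^{R-\ell}f)$ for $0\le\ell\le R$. Its last term is zero. Each $w^\top\bar A^\ell$ has total mass at most one, so Jensen's inequality yields

$$
w^\top(P^Rf)\le2\Gamma\sum_{\ell<R}(w^\top\bar A^\ell\bar\delta)^{1/4}.
$$

Now use (5). ∎

*Proof of Theorem 2.* Take $R=\lfloor(1-(\log L)^{-1/2})L/\log L\rfloor$. Since $R!\le L^R$, for small $\varepsilon$ the right side of (4) is at most

$$
\Gamma\exp\{-L/(5\sqrt{\log L})\}.\tag{6}
$$

(i) Put $p_0=\lfloor L/\log L\rfloor$ and $M=\min\{D,\lfloor p_0^{h+1}/2\rfloor\}$. Let $Z=\{1,\dots,M\}^R$. Let $P$ be the de Bruijn walk, which deletes the first letter of a word and appends a uniform letter.

Choose an injective code $\chi$ from words of length $R-1$ into $\{\pm1\}^\nu$, where $\nu=\lceil R\log_2M\rceil=O(L)$. For $z=j_1\cdots j_R$, set

$$
\xi(z)=\big(\mathbf e_{j_R},\chi(j_1\cdots j_{R-1})\big)\in\mathbb R^{M+\nu}.
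$$

Since $h\ge1$, we have $M+\nu\le p_0^{h+1}$ for small $\varepsilon$. Choose $M+\nu$ tensor Legendre polynomials $\lambda_a$, of degree less than $p_0$ in each variable and orthonormal for the uniform probability on $\Omega_0$. They are bounded by $e^{Cp_0}$ on the complex $2$-neighborhood of $\Omega$. Hence

$$
\sigma_z=\gamma\sum_a\xi_a(z)\lambda_a
$$

is a valid signature for some $\gamma=e^{-O(p_0)}$.

We verify (3) for all functions $Z\to[0,1]$. By orthonormality, every coordinate of $\mu(\xi)-P\xi(z)$ has magnitude at most $\omega=\bar\delta^{1/2}/\gamma$. Summing the first $M$ coordinates gives $\mu(1)\le1+M\omega$.

Let $\chi^*=\chi(j_2\cdots j_R)$, and let $E$ be the set of words that do not begin with $j_2\cdots j_R$. Evaluated at the prefix of a word, the function $\nu-\langle\chi,\chi^*\rangle$ is at least two on $E$ and is zero elsewhere. Therefore

$$
2\mu(E)\le\nu(1+M\omega)-(\nu-\nu\omega)=\nu(M+1)\omega.
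$$

The $M$ words outside $E$ are distinguished by their last letters. It follows that

$$
\|\mu-P(z,\cdot)\|_{\ell^1}\le M\omega+2\mu(E)\le3\nu M\omega.
$$

Thus (3) holds with $\Gamma=3\nu M/\gamma=e^{O(L/\log L)}$, and (6) tends to zero.

Take one node of each type, with $A=P$ and uniform readout. All $\delta_i$ vanish, so $y=\mathbf h$, and any nonnegative $\varepsilon$-twin satisfies the hypothesis of Lemma 4. Let $f$ indicate the types absent from the twin. Every row of $P^R$ is uniform, so $P^Rf$ is the fraction of absent types. Hence the twin has more than $M^R/2$ nodes. Finally, $\log M=(1-o(1))\log\min\{D,L^{h+1}\}$.

(ii) Constants may now depend on $D$. Let $P(z,\cdot)$ be uniform on the points $(z+l)/D$, $0\le l<D$. Let

$$
\sigma_z=\frac{(1,z,\dots,z^{2D})}{10(2D+1)},
$$

and let $\mathcal F$ consist of the $1$-Lipschitz functions $[0,1]\to[0,1]$.

In the setting of (3), the moments of $\mu$ and $P(z,\cdot)$ up to order $2D$ differ by at most $C\bar\delta^{1/2}$. Let $\pi$ be the monic polynomial of degree $D$ vanishing at the support of $P(z,\cdot)$, and let $I$ be the Lagrange interpolant of $f$ there. These points are $1/D$ apart. Thus $I$ has bounded coefficients and $|f-I|\le C|\pi|$ on $[0,1]$. Consequently,

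$$
|\mu(f)-Pf(z)|\le|\mu(I)-PI(z)|+C\{\mu(1)\mu(\pi^2)\}^{1/2}\le C\bar\delta^{1/4},
$$

which proves (3) with constant $\Gamma$.

Take types $z_i=i/n$ for $0\le i<n$. Give node $i$ weight $1/D$ from each node $\lfloor(i+ln)/D\rfloor$, $0\le l<D$. Then $\delta_i=O(n^{-2})$, so $0\le\zeta_i\le\varepsilon$ when $n$ is large. Lemma 4 therefore applies to any nonnegative $\varepsilon$-twin.

If that twin has $m$ nodes, let $f$ be the distance to its set of types. Then $\int_0^1f\ge1/(4m)$, and $P^Rf(z)$ is a Riemann sum of mesh $D^{-R}$. Since (6) is eventually at most $D^{-R}$, we obtain $1/(4m)\le2D^{-R}$. Thus $m\ge D^R/8$. ∎

### C. Simulation with Weakly Negative Couplings

We now show that an arbitrarily small relaxation replaces the exponent $L/\log L$ by $O(\log L)$.

**Theorem 3 (Collapse of the size bound).** Suppose Assumption 1 holds, $0<\eta\le\eta_0$ and $0<\varepsilon\le e^{-3}$. Every admissible network of in-degree at most $D$, where $2\le D\le\infty$, has an $\eta$-admissible $\varepsilon$-twin with at most

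$$
\min\{D,L^{h+1}\}^{\,C\eta^{-1}\log(L/\eta)}
$$

nodes.

Each node of this twin receives total absolute weight at most $1+\eta$ and total negative weight at most $\eta$.

The construction couples two copies of a tree so that their difference is amplified by $1+\eta/2$ at each level. After logarithmically many levels, weak inputs can stand in for the entire omitted part of the network. Those inputs must themselves come from small networks. We resolve this recursion by a fixed-point argument in a variation norm, in the spirit of [13], that charges exponentially for network size.

*Proof.* Apply Lemma 3(b), and replace $D$ by $\min\{D,N+1\}$. Restrict $Z$ to the types present. Set

$$
K=\frac{33Np^2}{\eta},\qquad J=1+\Big\lceil\frac{\log(32K^3)}{\log(1+\eta/2)}\Big\rceil,\qquad W=2D^{2J}.
$$

Write $G=\Psi^J$ and $\bar o=G(0)$.

**Step 1: a norm that measures size.** Say that $Y\in X$ *has cost $m$* if it is the output of a node in an $\eta$-admissible network with at most $m$ nodes. Let $\mathcal B$ be the closed absolutely convex hull of

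$$
\{e^{-m/W}Y:\ m\ge1,\ Y\text{ has cost }m\}\ \cup\ \{v:\|v\|\le\tau\}.
$$

Let $\|\cdot\|_*$ be the norm with unit ball $\mathcal B$. Then

$$
\|v\|/B\le\|v\|_*\le\|v\|/\tau,
$$

so the two norms are equivalent. By Lemma 2, every element of $\mathcal B$ is within $\tau$ of $V$. On $X^n$, put $\|v\|_*=\max_i\|v_i\|_*$.

Write $c\otimes Y=(c_iY)_{i\le n}$. Call $x\in X^n$ *elementary* if either $\|x\|\le\tau$, or $x=e^{-m/W}c\otimes Y$ with $c\in[-1,1]^n$ and $Y$ of cost $m$. Let $\mathcal E$ be the closed absolutely convex hull of the elementary vectors. We claim that

$$
\|v\|_*\le1\quad\Longrightarrow\quad v\in3N\mathcal E.\tag{7}
$$

Write $v=v'+v''$ with $v'\in V^n$ and $\|v''\|\le\tau$. Then $\|v'\|_*\le2$. In an Auerbach basis $b_1,\dots,b_N$ of $(V,\|\cdot\|_*)$, we have $v'=2\sum_lc_l\otimes b_l$ with $c_l\in[-1,1]^n$. The map $b\mapsto c_l\otimes b$ sends generators of $\mathcal B$ to elementary vectors. Hence $v\in(2N+1)\mathcal E$, which proves (7).

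This decomposition will let all leaves of a tree share the same auxiliary networks.

**Step 2: the amplifier.** Fix $\theta\in[0,1]$ and $q\in\{1,1+\eta/2\}$. Put $v^\ell=\Psi^\ell(\theta\bar o)\in X_U^n$, and define

$$
F^1(x)=\Psi(v^0+x),\qquad F^{\ell+1}(x)=\Psi\big(v^\ell+q(F^\ell(x)-v^\ell)\big),\qquad F=F^J.
$$

Lemma 1 and induction give $\|F^\ell(x)-v^\ell\|\le\|x\|/4$. Thus $F$ is holomorphic and bounded by $B$ on $\|x\|<\rho_0$. By the chain rule,

$$
F'(0)=q^{J-1}G'(\theta\bar o).\tag{8}
$$

For $q=1$ we have $F(x)=G(\theta\bar o+x)$.

Suppose $x=(\eta/k)\sum_{l=1}^kc_l\otimes Y_l$, where $c_l\in[-1,1]^n$ and $Y_l$ has cost $m_l$. We claim that

$$
\text{each coordinate }F(x)_i\text{ has cost }W+\textstyle\sum_lm_l.\tag{9}
$$

Unroll $J$ levels of the network from node $i$. At each position $(j,\ell)$ place a reference node with output $v_j^\ell$ and a perturbed node with output $F^\ell(x)_j$. Supply the at most $D^J$ required signals $\bar o_j$ by trees. This uses at most $2D^J+D^{2J}\le W$ nodes. Add one network producing each $Y_l$. The new rows are as follows.

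- A reference node uses weights $a_{jj'}$ on the preceding reference level, or weights $\theta a_{jj'}$ on the signals $\bar o_{j'}$ if it is at level one.
- A perturbed node at level one uses weights $\theta a_{jj'}$ on $\bar o_{j'}$ and weights $\eta(Ac_l)_j/k$ on $Y_l$. The latter have total magnitude at most $\eta$.
- A perturbed node at a higher level uses weights $qa_{jj'}$ on perturbed nodes and $-(q-1)a_{jj'}$ on reference nodes. Its row is within $2(q-1)\le\eta$ of an admissible row.

The network is $\eta$-admissible, which proves (9).

**Step 3: Taylor coefficients.** Let $Q_k=F^{(k)}(0)/k!$, a symmetric $k$-linear map. Abbreviate $Q_k(v,\dots,v)$ to $Q_k[v]$. We show that

$$
\|Q_k[v]\|_*\le(K\|v\|_*)^k\qquad(k\ge1).\tag{10}
$$

By (7), multilinearity and continuity, it suffices to prove

$$
\|Q_k(x_1,\dots,x_k)\|_*\le(11p^2/\eta)^k\tag{11}
$$

for elementary $x_1,\dots,x_k$.

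Cauchy's inequality and polarization bound the ordinary multilinear norm of $Q_k$ by $B(e/\rho_0)^k$. If some $\|x_l\|\le\tau$, the left side of (11) is therefore at most $(eB/\rho_0)^k\le(e/\eta)^k$.

Otherwise $x_l=e^{-m_l/W}c_l\otimes Y_l$ for every $l$. Put $\mu=\sum_lm_l/W$. For signs $\varsigma_l\in\{\pm1\}$, let

$$
x=\frac\eta k\sum_l\varsigma_l\,c_l\otimes Y_l.
$$

Since $\|x\|\le\eta B<\rho_0/3$, we have $\|Q_j[x]\|\le B3^{-j}$ for all $j$. Hence the Taylor polynomial of degree $p$ of $\alpha\mapsto F(\alpha x)$ approximates this function to within $\tau$ on $[-1,1]$. By (9), the polynomial has $*$-norm at most $e^{1+\mu}+1\le4e^\mu$ on that interval.

Markov's inequality now gives $\|Q_k[x]\|_*\le4e^\mu p^{2k}$ for $k\le p$. The same bound holds for $k>p$, because then $\|Q_k[x]\|\le\tau$. Polarization yields

$$
\|Q_k(x_1,\dots,x_k)\|_*\le e^{-\mu}\frac{(k/\eta)^k}{k!}\,4e^\mu p^{2k}\le(11p^2/\eta)^k.
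$$

This proves (11), and hence (10). Crucially, $K$ does not depend on $J$ or $W$.

**Step 4: an invariant ball.** Apply (8) and (10) with $k=1$ and $q=1+\eta/2$. By the choice of $J$,

$$
\|G'(\theta\bar o)v\|_*\le\frac{\|v\|_*}{32K^2}\qquad(0\le\theta\le1).
$$

Each $\bar o_i$ has cost $W$, so $\|\bar o\|_*\le e$. Therefore

$$
\|G(\bar o)-\bar o\|_*=\Big\|\int_0^1G'(\theta\bar o)\bar o\,d\theta\Big\|_*\le\frac e{32K^2}.
$$

Suppose $\|v\|_*\le1/(4K^2)$. Then $\|v\|<\rho_0$, and (10) with $q=\theta=1$ gives

$$
\|G(\bar o+v)-\bar o\|_*\le\frac{e+1}{32K^2}+\sum_{k\ge2}(4K)^{-k}\le\frac1{4K^2}.
$$

All iterates $G^j(\bar o)$ thus stay in this closed ball about $\bar o$. They converge to $o$, so

$$
\|o-\bar o\|_*\le1/(4K^2)\le\eta.
$$

**Step 5: assembling the twin.** Fix $i$ with $w_i>0$. The signal $(A(o-\bar o))_i$ belongs to $\eta\mathcal B$. It is therefore within $2\tau$ of a finite sum

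$$
\sum_ac_ae^{-m_a/W}Y_a,\qquad\sum_a|c_a|\le\eta,
$$

where $Y_a$ has cost $m_a$. Discarding the terms with $m_a>W\log(B/\tau)$ changes the sum by at most $\tau$. Lemma 3(a), applied to the signals $\operatorname{sign}(c_a)Y_a$, then leaves at most $N+1$ terms at a further error of $2\tau$.

Feed this sum, together with $(A\bar o)_i$, into a node of type $z_i$. The resulting network is $\eta$-admissible. The input of the new node is within $5\tau$ of $(Ao)_i$, so its output is within $2\tau$ of $o_i$.

Doing this for every readout node gives an $\varepsilon$-twin with at most

$$
(N+1)\big\{1+D^{J+1}+(N+1)W\log(B/\tau)\big\}\le CN^2LD^{2J}
$$

nodes. Since $N\le CL^{h+1}$ and $J\le C\eta^{-1}\log(L/\eta)$, the theorem follows. ∎

**Remark 2.** A power of $L$ is necessary even with unrestricted couplings, as it is in the symmetric setting of [9]. Take $p_0^{h+1}$ uncoupled nodes whose types ignore their input and output $\gamma\lambda_a$, in the notation of Theorem 2. By orthonormality, a twin that omits one type has error at least $\gamma p_0^{-(h+1)}$. This exceeds $\varepsilon$ for $p_0=\lfloor cL\rfloor$ with $c$ small. Hence, for fixed finite $D$ and fixed $\eta>0$, the worst-case size is $L^{\Theta(1)}$.

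### D. Estimation via a Small Simulated Network

Now let the types of the recorded $n$-node network be random, with any joint law that does not depend on $\mathbf h$ and makes $y$ measurable. Put $\bar y=\mathbb Ey$. Let $\bar{\mathbf Y}(\mathbf h)$ and $\hat{\mathbf Y}(\mathbf h)$ collect $\bar y$ and the simulator's observation at $t=1,\dots,T$.

The data $\mathbf Y^\star$ consist of $y(t,\mathbf h^\star)+\omega_t$, where $\omega_t$ is centered Gaussian noise with variance of order $1/n$, as in [1]. Let $\hat{\mathbf h}$ be a measurable minimizer of $|\hat{\mathbf Y}(\mathbf h)-\mathbf Y^\star|_2^2$ over $\mathcal H$.

**Corollary 1 (Root-$n$ estimation).** Suppose Assumption 1 holds and, uniformly in $n$,

$$
|\bar{\mathbf Y}(\mathbf h)-\bar{\mathbf Y}(\mathbf h^\star)|_2\ge c_0|\mathbf h-\mathbf h^\star|,\qquad\mathbb E|\mathbf Y^\star-\bar{\mathbf Y}(\mathbf h^\star)|_2^2\le C_0/n.\tag{12}
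$$

For each fixed $\eta>0$, there is a deterministic $\eta$-admissible simulator, independent of $\mathbf h^\star$, with $\exp\{O((\log\log n)^2)\}$ nodes and

$$
\mathbb E|\hat{\mathbf h}-\mathbf h^\star|^2=O(1/n).
$$

For bounded in-degree, $(\log n)^{O(1)}$ nodes suffice.

The second condition in (12) holds for independent nodes. By summing covariances, it also holds under the mixing assumption of [1] with exponent greater than one.

*Proof.* Put $\varepsilon=n^{-1/2}$. By the law of large numbers in $C(\Omega)$, some finite average of realizations of $y$ is uniformly within $\varepsilon$ of $\bar y$. This average is the observation of a disjoint union of admissible networks. Apply Theorem 3 to the union, with $\min\{\eta,\eta_0\}$. Then $\sup_{\mathcal H}|\hat{\mathbf Y}-\bar{\mathbf Y}|_2\le C\varepsilon$, and the minimizing property gives

$$
c_0|\hat{\mathbf h}-\mathbf h^\star|\le2|\mathbf Y^\star-\bar{\mathbf Y}(\mathbf h^\star)|_2+4C\varepsilon.
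$$

Square and take expectations. ∎

**Corollary 2 (Loss of the rate at $\eta=0$).** Fix $0<\beta<\beta'<1$. For all large $n$, there are a node model and an $n$-node network satisfying the hypotheses of Corollary 1, with constants independent of $n$, such that every admissible simulator with at most $n^\beta$ nodes has

$$
\sup_{\mathbf h^\star\in\mathcal H_0}\mathbb E|\hat{\mathbf h}-\mathbf h^\star|\ge cn^{-\beta'/(h+1)}.
$$

Since $\beta'/(h+1)<1/2$, an admissible simulator needs $n^{1-o(1)}$ nodes in the worst case to attain the root-$n$ rate uniformly.

*Proof.* Use the network of Theorem 2(i) with $D=\infty$ and $\varepsilon=n^{-\beta'/(h+1)}$. It has $n^{\beta'+o(1)}$ nodes. Pad it to $n$ nodes by copying one node together with its incoming weights. Its observation is still $\mathbf h$, so (12) holds.

By (2), the simulator's observation is $\mathbf h+\bar\zeta_t(\mathbf h)\mathbf e_1$ with $\bar\zeta_t\ge0$. The simulator omits more than half of the types. The proof of Theorem 2(i) therefore gives $\mathbf h^\star\in\mathcal H_0$ with $\bar\zeta_T(\mathbf h^\star)>\varepsilon$. Cauchy's estimate for the signatures, admissibility and (2) show that each $\bar\zeta_t$ is $\frac12$-Lipschitz.

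Put $\Delta=|\hat{\mathbf h}-\mathbf h^\star|$. If $\Delta<1/2$, the minimizer is interior. Differentiating in the first coordinate gives

$$
\sum_t\big(1+\partial_1\bar\zeta_t(\hat{\mathbf h})\big)\big(\hat{\mathbf h}_1-\mathbf h_1^\star+\bar\zeta_t(\hat{\mathbf h})-\omega_{t,1}\big)=0.
$$

The first factors lie in $[\frac12,\frac32]$, so $\bar\zeta_T(\hat{\mathbf h})\le3\sum_t(\Delta+|\omega_t|)$. Thus $\varepsilon\le4T\Delta+3\sum_t|\omega_t|$. This also holds when $\Delta\ge1/2$. Take expectations and use $n^{-1/2}=o(\varepsilon)$. ∎

## IV. Examples

### A. SIS Models

Consider the node-level SIS equations

$$
\dot s_i=-x_ie^{\mathbf h_1}s_i+x_i'e^{\mathbf h_2}(1-s_i)\sum_ja_{ij}s_j,
$$

with bounded nonnegative base variables $x_i,x_i'$ and initial states in $[0,1]$. Assumption 1 holds with $S=U=[0,1]$. On any contact network of in-degree at most ten, the prevalence is reproduced to accuracy $n^{-1/2}$, for all $\mathbf h$, by an admissible network with $10^{(1/2+o(1))\log n/\log\log n}$ nodes. An $\eta$-admissible network needs only $(\log n)^{O(1)}$ nodes.

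### B. Neuronal Networks

Consider FitzHugh–Nagumo neurons with conductance synapses activated by a logistic function of the presynaptic voltage. Suppose the parameters and initial states are bounded and uniformly analytic in $\mathbf h$. The activation lies in $[0,1]$ and the cubic term is dissipative, so trajectories remain in a fixed box. Assumption 1 then holds with $\psi$ consisting of the activation and the voltage, and Theorems 1 and 3 apply to the mean voltage.

The threshold resets and Bernoulli transitions in the experiments of [1] are not analytic and are not covered.

## V. Conclusion

The size of the network needed to simulate a mean-type observation depends sharply on the signs allowed in its couplings. For nonnegative couplings, we determined the worst-case exponent for every in-degree. An arbitrarily small signed correction at each node reduces the size to polylogarithmic for bounded in-degree and to quasi-polylogarithmic in general, while preserving root-$n$ estimation.

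These results concern the existence of small simulators. Our constructions use the responses of the full network, and we do not bound the cost of finding them. The lower bounds use designed node models and need not hold for a particular application. For fixed $\eta>0$ and unbounded in-degree, the gap between $L^{h+1}$ and $\exp\{O(\log^2L)\}$ remains open.

## Appendix

### A. Classical Tools

We use the following facts; see [14]–[16].

1. *Carathéodory.* A convex combination of points in an $N$-dimensional space is a convex combination of at most $N+1$ of them.
2. *Auerbach.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
3. *Markov.* A polynomial $f$ of degree at most $p$ satisfies $\sup_{[-1,1]}\|f^{(k)}\|\le p^{2k}\sup_{[-1,1]}\|f\|$. The vector-valued form follows from the scalar form by Hahn–Banach.
4. *Cauchy and polarization.* A holomorphic map between Banach spaces that is bounded by $B$ on $\|x\|<\rho_0$ equals its Taylor series there, and $\|Q_k[x]\|\le B(\|x\|/\rho_0)^k$. For independent uniform signs $\varsigma_l$,
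$$
Q_k(x_1,\dots,x_k)=\frac1{k!}\mathbb E\Big\{\varsigma_1\cdots\varsigma_k\,Q_k\Big[\sum_l\varsigma_lx_l\Big]\Big\}.
$$
5. *Bernstein.* A function holomorphic and bounded by $B$ on a fixed complex neighborhood of a box is uniformly within $Ce^{-cp}$, on the box, of its tensor Chebyshev expansion truncated below degree $p$ in each variable.

### B. Regularity of the Flow

Put $\Lambda=2B/\rho$. By Cauchy's estimate along complex lines, the derivatives of $g_z,s_z^0,\psi$ have operator norm at most $\Lambda$ on the $\rho/2$-neighborhoods of the sets in Assumption 1.

*Proof of Lemma 1.* Take $\kappa=\Lambda+4\Lambda^2$ and $\rho_0=\rho e^{-\kappa T}/2$. Let $u_0\in X_U$ have trajectory $s_0$, and let $u$ be complex with $\|u-u_0\|<\rho_0$. Then $|u-u_0|<\rho/2$. As long as $|s-s_0|<\rho/2$, Gronwall's inequality gives

$$
|s-s_0|(t)\le\Lambda\int_0^te^{\Lambda(t-t')}|u-u_0|(t')\,dt'\le\frac{\Lambda e^{\kappa t}}{\kappa-\Lambda}\|u-u_0\|<\frac\rho{8\Lambda}.
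$$

Hence the solution exists on $[0,T]$, depends holomorphically on $u$, and has output bounded by $B$. The variational equation gives

$$
|\Phi_z'(u)v|(t)\le\Lambda^2\int_0^te^{\Lambda(t-t')}|v|(t')\,dt',
$$

so $\|\Phi_z'(u)\|\le\Lambda^2/(\kappa-\Lambda)=1/4$. The neighborhood of $X_U$ is convex, and integration along segments proves both difference bounds. ∎

*Proof of Lemma 2.* Consider an $m$-node network with $A=A_0+E$, where $A_0$ is admissible and the rows of $E$ have $\ell^1$-norm at most $\eta_0$. By Lemma 1 and Assumption 1, the network with matrix $A_0$ has a solution in $S^m$.

Put $\rho_1=\rho/(4\Lambda)$ and require $\eta_0B\le\rho/4$. If a complex state $s$ is at distance less than $\rho_1$ from $s'\in S^m$, then

$$
|A\psi(s)-A_0\psi(s')|<\eta_0B+\Lambda\rho_1\le\rho/2.
$$

The network vector field is therefore holomorphic and bounded by $B$ on the complex $\rho_1$-neighborhood of $[0,T]\times S^m\times\mathcal H$. Its derivative there has norm at most $2\Lambda^2$. On the underlying real set, it differs from the field of $A_0$ by at most $\Lambda B\eta_0$.

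Let $\mathbf h$ be complex and within $\rho_2$ of $\mathbf h'\in\mathcal H$. For sufficiently small constants $\eta_0,\rho_2$, Gronwall's inequality keeps the solution within $C(\eta_0+\rho_2)\le\rho_1/2$ of the $A_0$-solution at $\mathbf h'$ throughout $[0,T]$. Decrease $\eta_0$ if necessary so that $3\eta_0B<\rho_0$.

Picard iteration in complex time extends the solution to the disc of radius $\rho_1/(2B)$ about each time in $[0,T]$. These extensions agree on overlaps and are holomorphic in $\mathbf h$. Thus all outputs are holomorphic and bounded by $B$ on a neighborhood of $\Omega$ that does not depend on the network. Bernstein's theorem completes the proof. ∎
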